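# CONJUGATE GRADIENT METHODS WITH A MAJORIZE-MINIMIZE LINE SEARCH WHEN THE LEVEL SET REACHES THE BARRIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chouzenoux, Moussaoui and Idier introduced a majorize-minimize (MM) line search for logarithmic, entropic and power barriers. Their convergence theorems require the gradient of the whole criterion to be Lipschitz continuous on the initial level set. For entropic and power barriers, this set may reach the boundary of the domain, where the gradient is unbounded. We prove convergence in that situation, in the sense $\liminf\|\nabla F(x_k)\|=0$, assuming a bounded level set and a Lipschitz gradient for the non-barrier term only. For linear constraints whose active normals have nonnegative inner products, such as bound constraints, the line search needs no modification: the nonnegative Polak–Ribière–Polyak method converges for the three barriers, and the Fletcher–Reeves method converges for logarithmic and entropic barriers. For smooth concave constraints and general convex barrier potentials, moving the pole of the majorant gives convergence of the Polak–Ribière–Polyak and Liu–Storey methods. Convex examples in the plane show that Fletcher–Reeves can fail for a power barrier, that Dai–Yuan can fail for the entropy, and that Fletcher–Reeves can fail for the entropy if the MM step is replaced by an exact line search.

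**Key words.** line search, majorize-minimize, barrier function, maximum entropy, nonlinear conjugate gradient

**AMS subject classifications.** 90C30, 65K05

## 1. Introduction

We consider the minimization of
$$F(x)=P(x)+B(x),\qquad B(x)=\sum_{i=1}^m\psi_i(c_i(x)),\tag{1.1}$$
over $\mathcal C=\{x\in\mathbb R^n: c_i(x)>0,\ i=1,\dots,m\}$. The function $P$ is differentiable on $\mathbb R^n$ and possibly nonconvex. The $c_i$ are concave and $C^2$ on $\mathbb R^n$. The potentials $\psi_i$ are convex and $C^2$ on $(0,\infty)$, with $\psi_i'(0^+)=-\infty$.

We speak of the *linear case* when $c_i(x)=a_i^Tx+\rho_i$ with $a_i\neq0$, and each $\psi_i$ is a positive multiple of
$$s\log s\ \ \text{(entropy)},\qquad -s^r,\ 0<r<1\ \ \text{(power)},\qquad\text{or}\qquad-\log s .$$
Then $\psi_i''(s)=\kappa_is^{-q_i}$, with $\kappa_i>0$ and $q_i=1$, $2-r$ or $2$ respectively.

Given $x_0\in\mathcal C$, write $g=\nabla F$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. The nonlinear conjugate gradient (NLCG) algorithm starts from $d_0=-g_0$ and sets
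$$x_{k+1}=x_k+\alpha_ku_k,\qquad u_k=\frac{d_k}{\|d_k\|},\qquad d_k=\pm(-g_k+\beta_kd_{k-1}).\tag{1.2}$$
The sign is chosen so that $g_k^Td_k<0$. If neither sign achieves this, we take $d_k=-g_k$. We say that the algorithm *converges* if it stops with $g_k=0$ or if $\liminf\|g_k\|=0$.

Chouzenoux, Moussaoui and Idier [2] compute $\alpha_k$ by $J$ closed-form majorize-minimize (MM) iterations. They prove convergence of the usual NLCG methods for every $J$ [2, Theorems 5.2 and 5.3]. Their analysis needs linear constraints, a Lipschitz constant for $\nabla F$ on the level set, and an upper bound on the curvature of the majorants.

We impose the last two requirements on $P$ alone. For a bounded level set, every $J\ge1$, and the curvature conditions of Assumption 4.2, we obtain the following.

* In the linear case, suppose that simultaneously active constraints satisfy $a_i^Ta_l\ge0$. With the line search of [2] unchanged, the nonnegative Polak–Ribière–Polyak method (PRP+) converges for all three barriers. The Fletcher–Reeves (FR) and conjugate descent methods converge for logarithmic and entropic barriers (Theorem 5.1).
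* For the general criterion (1.1), with no condition on the normals, the PRP, PRP+ and Liu–Storey (LS) methods converge once the pole of the majorant is moved inside the domain (Theorem 5.2).
* The FR result does not extend to power barriers, to the Dai–Yuan (DY) method, or to exact line search (Theorem 6.1).

Section 2 describes the difficulty and earlier work. The majorants are given in §3, and their stepsizes are analysed in §4. Convergence is proved in §5, and §6 contains the counterexamples.

## 2. Line search strategies

### 2.1. Problem statement

Let $\mathcal L_0=\{x\in\mathcal C:F(x)\le F(x_0)\}$, and let $\mathcal K$ be its closure. Since $\|g\|$ tends to infinity at $\partial\mathcal C$ (Lemma 5.1), a Lipschitz condition on a bounded $\mathcal L_0$ forces $\mathcal K\subset\mathcal C$.

This is automatic for a logarithmic barrier, but restrictive for the entropy. Let $F=P+\mu\sum_ix^{(i)}\log x^{(i)}$ have a minimizer $x_*$, and let $\nabla P$ be $L$-Lipschitz. If $s$ is the smallest coordinate of $x_*$, replacing it by zero raises $F$ by at most $\mu s+Ls^2/2$. The Lipschitz condition therefore fails as soon as
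$$F(x_0)-F(x_*)>\mu s+Ls^2/2 .$$
For a maximum entropy reconstruction with a nearly vanishing coordinate, it holds only at nearly optimal starting points.

The classical NLCG analyses [1, 5, 6, 9, 15, 17] derive Zoutendijk's condition from a Lipschitz gradient, and recent quantitative analyses [7, 14] also assume a Lipschitz gradient. Interior methods such as [8, 10] allow nondifferentiability on the boundary, but rescale their steps by a barrier metric. We know of no earlier convergence theorem for (1.2) that covers (1.1) when $\mathcal K$ meets $\partial\mathcal C$.

### 2.2. Majorize-minimize algorithms

An MM line search repeatedly minimizes a tangent majorant of the restriction of $F$ to the search line. Closed-form NLCG stepsizes were studied by Sun and Zhang [16] and, through quadratic majorants, by Labat and Idier [11]. Murray and Wright [13] used interpolants with a logarithmic pole. Majorants with such a pole are due to [2], which is the work closest to ours. See also the later article [3], and [4] for an application to maximum entropy.

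## 3. The line search strategy

Fix $x\in\mathcal L_0$ and a unit descent direction $u$. Let $f,p,b$ be the restrictions of $F,P,B$ to the line $\alpha\mapsto x+\alpha u$. Starting from $\alpha^0=0$, let $\alpha^{j+1}$ minimize
$$h^j(\alpha)=f(\alpha^j)+(\alpha-\alpha^j)\dot f(\alpha^j)+\frac{m^j}2(\alpha-\alpha^j)^2+\gamma^j\Big[(\bar\alpha-\alpha^j)\log\frac{\bar\alpha-\alpha^j}{\bar\alpha-\alpha}-\alpha+\alpha^j\Big].\tag{3.1}$$
This amounts to solving a quadratic equation [2, §3.2]. The stepsize is $\alpha^J$, for a fixed $J\geq1$. We write $m_p^j\ge0$ for the curvature used to majorize $p$, and note that
$$\ddot h^j(\alpha)=m^j+\gamma^j\frac{\bar\alpha-\alpha^j}{(\bar\alpha-\alpha)^2}.$$

### 3.1. The majorant function in the linear case

Put $\delta_i=a_i^Tu$. Let $b_1$ and $b_2$ collect the terms of $b$ with $\delta_i>0$ and $\delta_i<0$ respectively. The *original line search* [2, Table 3.1] uses
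$$\bar\alpha=\min_{\delta_i<0}\frac{c_i(x)}{|\delta_i|},\qquad m^0=m_p^0+\ddot b_1(0),\qquad\gamma^0=\bar\alpha\,\ddot b_2(0),$$
and, for $j\ge1$,
$$m^j=m_p^j+\frac{b_1(0)-b_1(\alpha^j)+\alpha^j\dot b_1(\alpha^j)}{(\alpha^j)^2/2},\qquad
\gamma^j=\frac{b_2(0)-b_2(\alpha^j)+\alpha^j\dot b_2(\alpha^j)}{(\bar\alpha-\alpha^j)\log(1-\alpha^j/\bar\alpha)+\alpha^j}.$$
If no $\delta_i$ is negative, then $\bar\alpha=\infty$ and all terms containing $\gamma^j$ are omitted.

**Lemma 3.1.** *For $\alpha\in[\alpha^j,\bar\alpha)$,*
$$m^j\ge m_p^j+\ddot b_1(\alpha),\qquad \gamma^j(\bar\alpha-\alpha^j)\ge(\bar\alpha-\alpha)^2\,\ddot b_2(\alpha).$$
*In particular, $\ddot h^j(\alpha)\ge m_p^j+\ddot b(\alpha)$.*

*Proof.* Both $\ddot b_1(s)$ and $(\bar\alpha-s)^2\ddot b_2(s)$ are nonincreasing. For the latter, each term is a positive multiple of $(\bar\alpha-s)^2(\bar\alpha_i-s)^{-q_i}$, where $\bar\alpha_i=c_i(x)/|\delta_i|\ge\bar\alpha$ and $q_i\le2$. This settles $j=0$.

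For $j\ge1$, the two numerators above equal $\int_0^{\alpha^j}s\,\ddot b_l(s)\,ds$, $l=1,2$. The denominators equal $\int_0^{\alpha^j}s\,ds$ and $(\bar\alpha-\alpha^j)\int_0^{\alpha^j}s(\bar\alpha-s)^{-2}ds$. Hence $m^j-m_p^j$ and $\gamma^j(\bar\alpha-\alpha^j)$ are weighted means of the two nonincreasing functions over $[0,\alpha^j]$. □

### 3.2. A majorant function in the general case

Fix any $M>0$. Choose $\bar\alpha\in(0,1]$ such that
$$[x,x+\bar\alpha u]\subset\mathcal C,\qquad \bar\alpha\max_{0\le\alpha\le\bar\alpha}\|\nabla^2B(x+\alpha u)u\|\le M.\tag{3.2}$$
We require $\bar\alpha$ to stay bounded away from zero when $x$ ranges over a compact subset of $\mathcal C$. The largest of $1,\frac12,\frac14,\dots$ satisfying (3.2) is one such choice.

The *interior-pole line search* uses (3.1) with
$$m^j=m_p^j,\qquad\gamma^j=\frac{M\bar\alpha}{\bar\alpha-\alpha^j}.$$
It does not need the exact step to the boundary. On $[0,\bar\alpha)$ it satisfies
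$$\ddot h^j\ge m_p^j+M/\bar\alpha\ge m_p^j+|\ddot b|.\tag{3.3}$$

## 4. Analysis of the stepsize series

The following two assumptions hold throughout §4 and §5.

**Assumption 4.1** (Smooth part). *The set $\mathcal L_0$ is bounded, and $\nabla P$ is $L$-Lipschitz on $\mathcal K$.*

**Assumption 4.2** (Majorant curvature). *There are $\nu_1,\nu_2>0$, independent of $x,u,j$, such that $0\le m_p^j\le\nu_2$, $\ \ddot h^j(\alpha^j)\ge\nu_1$, and*
$$\dot p(\alpha)\le\dot p(\alpha^j)+m_p^j(\alpha-\alpha^j)\qquad\text{for }\alpha\in[\alpha^j,\bar\alpha).$$

The last inequality is the condition of [2, Remark 2]. If $\nabla P$ is $L$-Lipschitz on $\mathcal C$ with $L>0$, the choice $m_p^j=L$ satisfies Assumption 4.2. No upper bound on $\ddot h^j$ is assumed.

Below, $c$ and $C$ denote positive constants that may change from line to line. In this section they may depend on $J$, but not on $x$ or $u$.

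### 4.1. Properties of the stepsize series

Write
$$\sigma^j=-\dot f(\alpha^j),\qquad\sigma=\sigma^0,\qquad\Delta^j=\alpha^{j+1}-\alpha^j,\qquad H^j=\ddot h^j(\alpha^j).$$

**Property 4.1.** *For both line searches, $\Delta^j\ge0$, $\dot f\le0$ on $[0,\alpha^J]$, and*
$$\sigma^j=\Delta^j\Big(m^j+\frac{\gamma^j}{\bar\alpha-\alpha^{j+1}}\Big)\ge H^j\Delta^j,\tag{4.1}$$
$$f(\alpha^j)-f(\alpha^{j+1})\ge\tfrac12\sigma^j\Delta^j,\qquad0\le\sigma^j\le C\sigma,\qquad\alpha^J\le C\sigma.\tag{4.2}$$
*For each compact $Q\subset\mathcal C$ there is $c_Q>0$ such that $\alpha^J\ge c_Q\sigma$ whenever $x\in Q\cap\mathcal L_0$.*

*Proof.* Assumption 4.2, together with Lemma 3.1 or (3.3), gives $\dot f\le\dot h^j$ on $[\alpha^j,\bar\alpha)$. On this interval, $\dot h^j$ is convex and increases from $-\sigma^j$ to $+\infty$. The sign assertions follow by induction, so the whole step lies in $\mathcal L_0$.

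The equality in (4.1) is $\dot h^j(\alpha^{j+1})=0$. Integrating $\dot h^j$, which lies below its chord, gives the first inequality of (4.2).

For the original line search $b$ is convex, so $\sigma^{j+1}\le\sigma^j+L\Delta^j$. For the interior pole, $\sigma^{j+1}\le\sigma^j+(L+M/\bar\alpha)\Delta^j$. In both cases (4.1) yields $\sigma^{j+1}\le(2+L/\nu_1)\sigma^j$ and $\Delta^j\le\sigma^j/\nu_1$. This completes (4.2).

Finally, (4.1) gives $\alpha^1\ge\min\{\bar\alpha/2,\ \sigma/(2H^0)\}$. The quantities $1/\bar\alpha$, $H^0$ and $\sigma$ are bounded on $Q\cap\mathcal L_0$. □

### 4.2. Bounds on the variation of the constraints

This subsection concerns the original line search. Put
$$c_i^j=c_i(x+\alpha^ju),\qquad\theta_i^j=\kappa_i|\delta_i|(c_i^j)^{1-q_i}.$$

**Lemma 4.1.** *If $\delta_i\ne0$, then*
$$\max\Big\{\frac{c_i^{j+1}}{c_i^j},\frac{c_i^j}{c_i^{j+1}}\Big\}\le1+\frac{\sigma^j}{\theta_i^j}\qquad(j<J),\tag{4.3}$$
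$$\Big|\log\frac{c_i^j}{c_i^0}\Big|\le C\log\Big(1+\frac\sigma{\theta_i^0}\Big)\qquad(j\le J).\tag{4.4}$$

*Proof.* If $\delta_i>0$, then (4.1) and Lemma 3.1 give
$$\sigma^j\ge\Delta^j\delta_i^2\psi_i''(c_i^j)=\theta_i^j\,(c_i^{j+1}/c_i^j-1).$$
If $\delta_i<0$, they give, since $\bar\alpha\le\bar\alpha_i$,
$$\sigma^j\ge\Delta^j\,\ddot b_2(\alpha^j)\frac{\bar\alpha-\alpha^j}{\bar\alpha-\alpha^{j+1}}\ge\Delta^j\delta_i^2\psi_i''(c_i^j)\frac{c_i^j}{c_i^{j+1}}=\theta_i^j\,(c_i^j/c_i^{j+1}-1).$$
This proves (4.3). Let $R_j=\max\{c_i^j/c_i^0,\ c_i^0/c_i^j\}$. Then $\theta_i^j\ge\theta_i^0/R_j$, so $R_{j+1}\le R_j^2(1+C\sigma/\theta_i^0)$. Iterating at most $J$ times gives (4.4). □

Call a step *regular* if $\frac12\le c_i^J/c_i^0\le2$ for every $i$.

**Lemma 4.2.** *A regular step satisfies $\sigma^J\le\frac78\sigma+C\alpha^J$.*

*Proof.* Regularity implies $\alpha^1\le\bar\alpha/2$, so (4.1) gives $\sigma\le\alpha^J(\nu_2+2\ddot b(0))$. It also implies $\ddot b\ge\ddot b(0)/4$ on $[0,\alpha^J]$, whence
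$$\tfrac14\alpha^J\ddot b(0)\le\dot b(\alpha^J)-\dot b(0)\le\sigma-\sigma^J+L\alpha^J .$$
Therefore $\sigma\le8(\sigma-\sigma^J)+(\nu_2+8L)\alpha^J$. □

### 4.3. Sufficient decrease condition

The Armijo condition holds with a constant that does not deteriorate near the boundary.

**Property 4.2.** *For both line searches, $f(0)-f(\alpha^J)\ge c\,\sigma\alpha^J$.*

*Proof.* We first show that
$$\sigma-\sigma^j\le\sigma/2+C\alpha^jH^j.\tag{4.5}$$
For the interior pole, this follows from $\sigma-\sigma^j\le(L+M/\bar\alpha)\alpha^j$.

For the original line search, split $\sigma-\sigma^j=\dot f(\alpha^j)-\dot f(0)$ into its terms. The contribution of $p$ is at most $L\alpha^j\le C\alpha^jH^j$. Since $\ddot b_2$ is nondecreasing, that of $b_2$ is at most $\alpha^j\ddot b_2(\alpha^j)\le\alpha^jH^j$. A constraint with $\delta_i>0$ and $R=c_i^j/c_i^0$ contributes
$$\theta_i^0\int_1^Rs^{-q_i}ds\le\theta_i^0\log R\le C\theta_i^0\log(1+\sigma/\theta_i^0).$$
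If $\sigma/\theta_i^0$ exceeds a sufficiently large constant, this is at most $\sigma/(2m)$. Otherwise $R\le C$ by (4.4), and the contribution is at most $\alpha^j\delta_i^2\psi_i''(c_i^0)\le R^2\alpha^jH^j$. This proves (4.5).

Now let $j<J$ be the last index with $\Delta^j\ge\alpha^j$. It exists because $\alpha^0=0$. By (4.5) and (4.1), $\sigma\le C\sigma^j$. By the choice of $j$, $\alpha^J\le2^J\Delta^j$. The claim follows from (4.2). □

## 5. Convergence results

For the iterates (1.2), set $\sigma_k=-g_k^Tu_k$ and $\sigma_k^+=-g_{k+1}^Tu_k$. Since $F$ is bounded below on $\mathcal L_0$, Properties 4.1 and 4.2 give
$$0\le\sigma_k^+\le C\sigma_k,\qquad\sum_k\alpha_k\sigma_k<\infty,\qquad\sum_k\alpha_k^2<\infty.\tag{5.1}$$
From now on, constants may depend on the sequence of iterates, but not on $k$. We write $G_i(x)=-\psi_i'(c_i(x))$.

### 5.1. Behaviour at the boundary

**Lemma 5.1.** *Let $\bar x\in\mathcal K\cap\partial\mathcal C$. Then $\|g(x)\|\to\infty$ as $x\to\bar x$ in $\mathcal L_0$. Moreover, there is a vector $v$ such that $v^T(x-\bar x)>0$ on $\mathcal C$ and $-v^Tg(x)\ge c\|g(x)\|$ for $x\in\mathcal L_0$ near $\bar x$.*

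*Proof.* Let $I=\{i:c_i(\bar x)=0\}$. By concavity, $\nabla c_i(\bar x)^T(x-\bar x)\ge c_i(x)>0$ for $i\in I$ and $x\in\mathcal C$. Let $v$ be the element of least norm in the convex hull of these gradients. Then $v^T(x-\bar x)>0$ on $\mathcal C$, so $v\neq0$, and $v^T\nabla c_i(\bar x)\ge\|v\|^2$ for $i\in I$. The other assertions follow from $-g=\sum_{i\in I}G_i\nabla c_i+O(1)$ and $G_i\to+\infty$. □

The convergence proofs are by contradiction, starting from
$$\|g_k\|\ge\varepsilon>0\quad\text{for all }k.\tag{5.2}$$

**Lemma 5.2.** *Under (5.2), $\|y_k\|/\|g_k\|\to0$ along every subsequence on which $y_k$ is bounded.*

*Proof.* By compactness we may suppose that $x_k\to\bar x$ along the subsequence. Then $x_{k+1}\to\bar x$ by (5.1). If $\bar x\in\mathcal C$, then $y_k\to0$. Otherwise $\|g_k\|\to\infty$. □

### 5.2. Conjugate gradient methods with the original line search

**Assumption 5.1** (Corners). *If $c_i$ and $c_l$ vanish at a common point of $\mathcal K$, then $a_i^Ta_l\ge0$.*

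This holds for positivity and box constraints. It also holds for any linear constraints when $\mathcal K\subset\mathcal C$. A constraint with a logarithmic potential never vanishes on $\mathcal K$, because $F$ is bounded above on $\mathcal L_0$ and each of its terms is bounded below there.

Recall that
$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad\beta_k^{\rm PRP+}=\frac{\max\{g_k^Ty_{k-1},0\}}{\|g_{k-1}\|^2}.$$

**Theorem 5.1.** *Consider the linear case under Assumptions 4.1, 4.2 and 5.1. With the original line search and any $J\ge1$, the NLCG algorithm converges in each of the following cases.*

*(i) $0\le\beta_k\le\beta_k^{\rm PRP+}$ for all $k$.*

*(ii) $0\le\beta_k\le\beta_k^{\rm FR}$ for all $k$, and no constraint with a power potential vanishes at a point of $\mathcal K$.*

When $\beta_k\ge0$, the inequality $\sigma_{k-1}^+\ge0$ shows that the sign in (1.2) is $+$ and that $-g_k^Td_k\ge\|g_k\|^2$. Thus (i) includes the nonnegative LS method, and (ii) includes conjugate descent.

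The hypotheses of [2] imply $\mathcal K\subset\mathcal C$, which makes both Assumption 5.1 and the restriction in (ii) void. For the majorants of §3.1, the theorem therefore contains the PRP+ and FR assertions of [2, Theorem 5.3 and Remark 2].

We assume (5.2) until the end of §5.2.

#### 5.2.1. Local structure of the iteration

Let $X\subset\mathcal K$ be the closure of the set of iterates.

**Lemma 5.3.** *Each $\bar x\in X$ is the centre of an open ball $U$ with the following properties, where $I=\{i:c_i(\bar x)=0\}$ and $x,x'\in U\cap\mathcal L_0$.*

*(a) $c_i(x')\le2c_i(x)$ for $i\notin I$, and $g+\sum_{i\in I}G_ia_i$ is bounded on $U\cap\mathcal L_0$.*

*(b) For $i\in I$, $G_i(x)\ge1$ and $-a_i^Tg(x)\ge cG_i(x)$. If $I\ne\emptyset$, then $c\max_IG_i(x)\le\|g(x)\|\le C\max_IG_i(x)$.*

*(c) $g(x)^Tg(x')\ge c\|g(x)\|+c\sum_{i\in I}G_i(x)G_i(x')$.*

*Proof.* Part (a) holds on a small enough ball. If $I=\emptyset$, part (c) follows from continuity and $\|g(\bar x)\|\ge\varepsilon$. Otherwise, (a) and Assumption 5.1 give, on a small ball and for $i\in I$,
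$$-a_i^Tg(x)\ge\|a_i\|^2G_i(x)-C,$$
$$g(x)^Tg(x')\ge\sum_{i\in I}\Big(\|a_i\|^2G_i(x)G_i(x')-CG_i(x)-CG_i(x')\Big)-C .$$
Shrinking $U$ makes every $G_i$, $i\in I$, as large as we wish. This gives (b) and (c). □

Cover $X$ by finitely many of these balls. Choose $\ell_0>0$ such that every subset of $X$ of diameter at most $3\ell_0$ lies in one of them. After discarding finitely many iterates and renumbering, we may assume that $\alpha_k\le\ell_0/(10m)$ for all $k$.

We use the scaling customary in FR analyses [1, 15]:
$$e_k=\frac1{\|g_k\|},\qquad w_k=e_k^2d_k,\qquad W_k=\|w_k\|,\qquad\lambda_k=\frac{\beta_k}{\beta_k^{\rm FR}}.$$
Then $w_k=\lambda_kw_{k-1}-e_k^2g_k$. The two summands have a nonnegative inner product, so $\eta_k=\lambda_kW_{k-1}/W_k$ lies in $[0,1]$. We have
$$u_k=\eta_ku_{k-1}-\frac{e_k^2}{W_k}g_k,\qquad\sigma_k=\frac1{W_k}+\eta_k\sigma_{k-1}^+\ge\frac1{W_k}.\tag{5.3}$$

In case (i), Lemma 5.3(c) gives
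$$\lambda_k\le\max\{0,\ 1-e_k^2g_k^Tg_{k-1}\}\le\max\{0,\ 1-ce_k\}.\tag{5.4}$$
Thus $0\le\lambda_k\le1$ in both cases.

Put $\pi_{i,k}=a_i^Tw_k$. For $x_k\in U$ and $i\in I$, Lemma 5.3(b) gives
$$\pi_{i,k}\ge\lambda_k\pi_{i,k-1}+c\,e_k^2G_i(x_k).\tag{5.5}$$
During a stay in $U$, therefore, $\pi_{i,k}$ increases while it is negative, and is positive at all indices after it first becomes nonnegative. In particular, *$c_i(x_k)$ first decreases and is then nondecreasing*. Either phase may be empty.

Finally, if $x_k,x_{k+1}\in U$ and $i\in I$ has an entropic potential, then
$$G_i(x_{k+1})\le C\big(G_i(x_k)+\log(1+\sigma_k)\big).\tag{5.6}$$
Indeed, $G_i=-\kappa_i(1+\log c_i)$, so (5.6) is clear if $c_i(x_{k+1})\ge c_i(x_k)/2$. Otherwise $\theta_i^0=\kappa_i|a_i^Tu_k|\ge\kappa_ic_i(x_k)/(2\alpha_k)$, and (5.6) follows from (4.4).

#### 5.2.2. Proof of Theorem 5.1(i)

By (5.4),
$$W_k\le\lambda_kW_{k-1}+e_k\le\max\{W_{k-1},\,1/c,\,1/\varepsilon\}.$$
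Hence $W_k$ is bounded, and $\sigma_k\ge c$ by (5.3). By (5.1), $\sum\alpha_k<\infty$, so $x_k$ tends to a point $\bar x$. The last assertion of Property 4.1 excludes $\bar x\in\mathcal C$. Thus $e_k\to0$.

Apply Lemma 5.3 at $\bar x$ and take $k$ large. For $i\in I$, the positive numbers $c_i(x_k)$ tend to zero, so (5.5) forces $\pi_{i,k}<0$. Lemma 5.3(a) then gives $\sigma_k\le C$.

Choose $i\in I$ maximizing $G_i(x_{k+1})$. Since $\pi_{i,k+1}<0$, (5.5) and Lemma 5.3(b) give
$$G_i(x_{k+1})\,|\pi_{i,k}|\ge c.\tag{5.7}$$
Also
$$0\le-g_{k+1}^Tw_k\le CW_k-G_i(x_{k+1})|\pi_{i,k}|.$$
Consequently $W_k\ge c$.

We claim that $G_i(x_{k+1})\le CG_i(x_k)$. For an entropic potential this follows from (5.6). For a power potential, (5.7) gives
$$\theta_i^J=(q_i-1)\,G_i(x_{k+1})\,|\pi_{i,k}|/W_k\ge c,$$
while (4.3) gives
$$\theta_i^{j+1}\le(\theta_i^j)^{2-q_i}(\theta_i^j+C)^{q_i-1}.$$
The right side is a continuous increasing function of $\theta_i^j$, and it vanishes at zero because $q_i<2$. Since $J$ is fixed, it follows that $\theta_i^0\ge c$. Now (4.4) bounds $c_i(x_k)/c_i(x_{k+1})$, which proves the claim.

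By the claim and Lemma 5.3(b, c), $g_{k+1}^Tg_k\ge c\|g_{k+1}\|^2$. The first inequality of (5.4) then shows that $\lambda_{k+1}$ is bounded away from $1$. As $e_k\to0$, we obtain $W_k\to0$. This contradicts $W_k\ge c$. □

#### 5.2.3. Growth of the gradient

In case (ii), every constraint that is active somewhere on $X$ is entropic. We show that $\|g_k\|$ is bounded by a power of the running maximum of $W_k$.

**Lemma 5.4.** *In case (ii), suppose that $x_{k'},\dots,x_{k''}$ lie in one ball of the cover. If $Z\ge2$ bounds $\|g_{k'}\|$ and $W_{k'},\dots,W_{k''}$, then $\|g_k\|\le Z^C$ for $k'\le k\le k''$, with $C$ independent of $Z,k',k''$.*

*Proof.* We may assume $I\ne\emptyset$. By (5.5), the set $D=\{i\in I:\pi_{i,k}<0\}$ changes at most $m$ times. By (5.6), $\|g_{k+1}\|\le C\|g_k\|$. It therefore suffices to treat a range on which $D$ is constant, and to apply the result at most $m+1$ times.

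On such a range, $G_i(x_k)\le G_i(x_{k'})\le CZ$ for $i\in I\setminus D$. Hence
$$0\le\sigma_k\le CZ-\sum_{i\in D}G_i(x_k)|\pi_{i,k}|/W_k,$$
and so
$$\sigma_k\le CZ,\qquad G_i(x_k)|\pi_{i,k}|\le CZ^2\quad(i\in D).\tag{5.8}$$

Let $Y_k$ be the largest of $C_0Z^2$ and the numbers $G_i(x_k)$, $i\in D$. Here $C_0$ is a large constant, on which the constants in (5.9) and (5.10) below do not depend. The sequence $Y_k$ is nondecreasing, and $Y_{k'}=C_0Z^2$.

Call $k<k''$ *rising* if $Y_{k+1}>Y_k$. For such $k$, choose $i=i(k)\in D$ with $G_i(x_{k+1})=Y_{k+1}$. Then $\|g_{k+1}\|\le CY_{k+1}$. From (5.5) and (5.8),
$$|\pi_{i,k}|-|\pi_{i,k+1}|\ge c/Y_{k+1},\qquad|\pi_{i,k+1}|\le1.\tag{5.9}$$
For fixed $i\in D$, the sequence $|\pi_{i,k}|$ decreases. After the first rising index with $i(k)=i$, its total remaining decrease is at most $1$. Therefore
$$\sum_{k\ \rm rising}1/Y_{k+1}\le C .$$

At a rising index, (5.9) also gives $\theta_i^0=\kappa_i|\pi_{i,k}|/W_k\ge c/(ZY_{k+1})$. Hence $\sigma_k/\theta_i^0\le CY_{k+1}^2$, and (4.4) yields
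$$Y_{k+1}-Y_k\le G_i(x_{k+1})-G_i(x_k)\le C\log Y_{k+1}.\tag{5.10}$$
For $C_0$ large, this implies $Y_k\ge Y_{k+1}/2$. Consequently
$$\log\log Y_{k+1}-\log\log Y_k\le\frac{Y_{k+1}-Y_k}{Y_k\log Y_k}\le\frac C{Y_{k+1}}.$$
Summing over the rising indices gives $Y_{k''}\le(C_0Z^2)^C$, which proves the lemma. □

**Lemma 5.5.** *In case (ii), if $\Omega\ge2$ and $W_k\le\Omega$ for all $k\le N$, then $\|g_k\|\le\Omega^C$ for all $k\le N$, with $C$ independent of $\Omega$ and $N$.*

*Proof.* Let $\Gamma=\max\{2,\|g_0\|,\dots,\|g_N\|\}$. Consider $k'<k''\le N$ with
$$\ell_0\le\sum_{k'\le k<k''}\alpha_k\le2\ell_0 .$$
We claim that $\|g_k\|\le C\log(\Omega\Gamma)$ for some $k\in[k',k'')$.

These iterates lie in one ball, and we may assume $I\neq\emptyset$. Fix $i\in I$ and let $k'<k<k''$. By (5.5), $\pi_{i,k}\ge c/\Gamma^2$ if $\pi_{i,k-1}\ge0$, and $\pi_{i,k}\le-c/\Gamma^2$ if $\pi_{i,k+1}<0$. Thus, for all but at most three indices $k\in[k',k'')$,
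$$\alpha_k\le C\Omega\Gamma^2\,|c_i(x_{k+1})-c_i(x_k)|.$$

Given $\tau>0$, consider the steps that start with $c_i(x_k)\le\tau$. Since $c_i(x_k)$ first decreases and is then nondecreasing, at most one of these steps ends above $\tau$. The total variation of $c_i$ over the others is at most $2\tau$. The total length of all these steps is therefore at most
$$C\tau\Omega\Gamma^2+\frac{4\ell_0}{10m}.$$
For $\tau=c/(\Omega\Gamma^2)$ with $c$ small, this is less than $\ell_0/m$. Hence some $k\in[k',k'')$ has $c_i(x_k)>\tau$ for all $i\in I$. Lemma 5.3(b) proves the claim.

Every iterate up to $x_N$ is thus reached, within path length $2\ell_0$, either from $x_0$ or from an iterate with gradient norm at most $C\log(\Omega\Gamma)$. Lemma 5.4 gives
$$\Gamma\le\big(\Omega+\|g_0\|+C\log(\Omega\Gamma)\big)^C.$$
If $\log\Gamma\le\Omega$, this is the desired bound. Otherwise it gives $\Gamma\le(C\log\Gamma)^C$, so $\Gamma$ is bounded by a constant. □

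#### 5.2.4. Proof of Theorem 5.1(ii)

If $W_k$ is bounded, so is $g_k$, by Lemma 5.5. Then $X\subset\mathcal C$ by Lemma 5.1. Property 4.1 and (5.3) give $\alpha_k\ge c$, contradicting (5.1). Hence $W_k$ is unbounded. We show that each doubling of $W_k$ requires a long path.

Put $z_k=e_k^2\sigma_k$, so that $0\le z_k\le e_k\le1/\varepsilon$. Taking the inner product of the first identity in (5.3) with $u_k$ gives
$$W_k-W_{k-1}\le(1-\eta_k)W_k\le z_k.\tag{5.11}$$

Let $\Omega=2^s$, with $s$ a large integer. Let $k''+1$ be the first index with $W_k\ge2\Omega$, and let $k'-1$ be the last earlier index with $W_k<\Omega$. On $T_s=\{k',\dots,k''\}$ we have $\Omega\le W_k<2\Omega$ and, by Lemma 5.5, $\|g_k\|\le\Omega^C$. By (5.11),
$$S:=\sum_{k\in T_s}z_k\ge\Omega-1/\varepsilon\ge\Omega/2.\tag{5.12}$$
The sets $T_s$ are disjoint, and $\min T_s\to\infty$.

Let $\ell=\sum_{T_s}\alpha_k$. Divide $T_s$ into $N\le1+\ell/\ell_0$ blocks of consecutive indices, each of path length at most $2\ell_0$. Each block, together with the preceding iterate, lies in one ball. We need three estimates, with constants independent of $s$.

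*Rotation of the direction.* This estimate is in the spirit of Liberman's lemma on geodesics of convex surfaces [12]. In each ball fix one iterate $x'$, independently of $s$, and put $v=-g(x')/\|g(x')\|$. By Lemma 5.3(c), $-v^Tg_k\ge c\|g_k\|$ in that ball. Then (5.3) and (5.11) give
$$v^Tu_k-v^Tu_{k-1}\ge\frac{ce_k-z_k}{W_k}\ge\frac{ce_k}{2\Omega}-\frac{z_k}\Omega .$$
The left side sums to at most $2$ over a block. Hence
$$\sum_{k\in T_s}e_k\le C(N\Omega+S).\tag{5.13}$$

*Irregular steps.* Suppose that the step from $x_{k-1}$ to $x_k$ is not regular. By Lemma 5.3(a), some $G_i$ with $i\in I$ changes by more than $\kappa_i\log2$. Moreover $z_k\le e_k\le C/G_i(x_k)$.

Within a block, $G_i$ has at most two monotone phases. In each phase, the values $G_i(x_k)$ at these indices are separated by at least $\kappa_i\log2$, and they lie in $[1,\Omega^C]$. Comparison with the harmonic series shows that irregular steps contribute at most $CN\log\Omega$ to $S$.

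*Regular steps.* On regular steps, $y_{k-1}$ is bounded, by Lemma 5.3(a) and the form of the entropy. Lemma 5.2 gives $e_k/e_{k-1}\to1$ along these steps. For large $s$, Lemma 4.2 and (5.3) therefore give
$$z_k\le e_k^2\Big(\frac1\Omega+\frac78\sigma_{k-1}+C\alpha_{k-1}\Big)\le\frac9{10}z_{k-1}+\frac{Ce_k}\Omega+\Omega\alpha_{k-1}^2 .$$
Here we used $Ce_k^2\alpha_{k-1}\le\Omega\alpha_{k-1}^2+C^2e_k^4/\Omega$ and $e_k\le1/\varepsilon$.

Now sum over $T_s$. By (5.1), $\sum_{T_s}\alpha_{k-1}^2\to0$ as $s\to\infty$. Using (5.13), we obtain
$$S\le\tfrac9{10}(S+1/\varepsilon)+CS/\Omega+CN\log\Omega+o(\Omega).$$
Together with (5.12), this yields $N\ge c\,\Omega/\log\Omega$, and hence $\ell\ge c\,\Omega/\log\Omega$, for large $s$. By (5.3),
$$\sum_{k\in T_s}\alpha_k\sigma_k\ge\frac\ell{2\Omega}\ge\frac cs .$$
The sum over $s$ diverges, contradicting (5.1). □

### 5.3. Conjugate gradient methods for general barriers

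The next theorem covers nonlinear constraints and potentials such as $1/s$, two extensions raised in [2, Remark 1 and Conclusion]. Its proof combines Lemma 5.1 with the known fact that PRP-type coefficients are small when the gradient changes little [9, 11, 16].

**Theorem 5.2.** *Consider the general criterion (1.1) under Assumptions 4.1 and 4.2. Use the interior-pole line search with any $M>0$ and $J\ge1$. Suppose that, for some $\omega_k\in[0,1]$,*
$$|\beta_k|\le\frac{|g_k^Ty_{k-1}|}{(1-\omega_k)\|g_{k-1}\|^2-\omega_kg_{k-1}^Td_{k-1}}.$$
*Then the NLCG algorithm converges. This includes PRP ($\omega_k=0$), LS ($\omega_k=1$) and their nonnegative versions.*

*Proof.* Assume (5.2). By (3.2), $\|y_k\|\le(L+M/\bar\alpha)\alpha_k$. We have $\alpha_k\le\bar\alpha\le1$, and (3.3), (4.1) and (4.2) give $\alpha_k\le C\bar\alpha\sigma_k$. Thus
$$\|y_k\|\le C\min\{1,\sigma_k\}.$$
By Lemma 5.2, $\xi_k=\|y_k\|/\|g_k\|\to0$.

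Put $\tau_k=\|\beta_kd_{k-1}\|/\|g_k\|$, so that $\|d_k\|\le(1+\tau_k)\|g_k\|$. The denominator in the bound for $\beta_{k+1}$ is at least $\min\{\|g_k\|^2,\sigma_k\|d_k\|\}$. Therefore
$$\tau_{k+1}\le\max\{\xi_k(1+\tau_k),\ \|y_k\|/\sigma_k\}.\tag{5.14}$$
It follows that $\tau_k$ is bounded. Using (5.1) and $\sigma_k\le\|g_k\|$, we then get $\tau_{k+1}\sigma_k^+\le C\|y_k\|$. Hence
$$|\beta_{k+1}g_{k+1}^Td_k|=\tau_{k+1}\sigma_k^+\|g_{k+1}\|=o(\|g_{k+1}\|^2).$$
For large $k$, the sign in (1.2) is thus $+$, and $\sigma_k\ge c\|g_k\|$. Returning to (5.14) gives $\tau_k\to0$, that is, $d_k=-g_k+o(\|g_k\|)$.

By (5.1), $\sum\alpha_k<\infty$, so $x_k\to\bar x$. Property 4.1 excludes $\bar x\in\mathcal C$. With $v$ from Lemma 5.1, we have $v^Td_k>0$ for large $k$. The positive sequence $v^T(x_k-\bar x)$ is then eventually increasing, although it tends to zero. This is a contradiction. □

### 5.4. Convex criteria

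**Corollary 5.1.** *In Theorem 5.1 or 5.2, suppose also that $F$ is convex and that the algorithm does not stop. Then $F(x_k)\to\min F$, $g_k\to0$, and every cluster point is a minimizer in $\mathcal C$. If $F$ is strictly convex, the iterates converge to its minimizer.*

*Proof.* By Lemma 5.1, a subsequence with $g_k\to0$ has a cluster point $x_*\in\mathcal C$. This point is a minimizer, so monotonicity gives $F(x_k)\to F(x_*)$.

If $\bar x\in\partial\mathcal C$ were a cluster point, convexity would give $F=F(x_*)$ on $[x_*,\bar x)$. Then $g$ would vanish on this segment, contrary to Lemma 5.1. All cluster points therefore lie in $\mathcal C$ and are minimizers. The rest follows by compactness. □

For example, take $F(x)=\frac12\|Ax-y\|^2+\mu\sum_ix^{(i)}\log x^{(i)}$ with $\mu>0$, $A\ne0$ and $m_p^j=\|A\|^2$. With the original line search, the FR and PRP+ iterates converge to the maximum entropy solution from every positive starting point.

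## 6. Examples of failure

Recall that $\beta_k^{\rm DY}=\|g_k\|^2/d_{k-1}^Ty_{k-1}$. In the examples below $\mathcal K$ meets $\partial\mathcal C$, so they do not contradict [2].

**Theorem 6.1.** *Fix $J\ge1$. In each of the following cases there are a convex criterion on a half-plane and a starting point for which $\inf_k\|g_k\|>0$. The criterion belongs to the linear case, has bounded level sets, and has a globally Lipschitz $\nabla P$. In (a) and (b), Assumption 4.2 holds.*

*(a) DY with the original line search and an entropic barrier.*

*(b) FR with the original line search and a power barrier.*

*(c) FR with exact line search and an entropic barrier.*

*Proof.* Write $x=(s,t)$ and $\mathcal C=\{s>0\}$. Let
$$F_\Lambda(s,t)=\varphi(s)-t+\frac\nu2\max\{t-\Lambda,0\}^2,$$
where $\varphi(s)=s\log s-s$ or $\varphi(s)=s-2\sqrt s$. The linear terms belong to $P$, and we take $m_p^j=\nu$. For $t\le\Lambda$ we have $-g=(G(s),1)$, where $G=-\varphi'$, so $\|g\|\ge1$. Put $G_k=G(s_k)$.

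In (a) and (b), we run the algorithm with $\Lambda=\infty$ and prove that $t_k$ is bounded. The iterates are then the same for any finite $\Lambda>\sup t_k$. For $\Lambda=\infty$, the inequality $\dot f\le\dot h^j$ and (4.1) remain valid. By convexity, they give $\alpha_k\le J\|g_k\|/\nu$.

**(a)** Take the entropy, $\nu=1/20$ and $x_0=(\mathrm e,0)$. Then $G(s)=-\log s$, $G_0=-1$ and $d_0=(-1,1)$. Along $x_0+\alpha d_0$, the first majorant has derivative
$$-2+\frac\alpha{10}+\frac\alpha{\mathrm e-\alpha}.$$
This is negative at $\alpha=\mathrm e-1$. Hence $s_1<1$ and $G_1>0$. Since $P$ is affine and $\nu>0$, we have $\dot f<\dot h^j$ beyond $\alpha^j$. Thus $g_1^Td_0<0$, which means $1+G_0G_1>0$.

Write $d_k=(-A_k,E_k)$ and $V_k=-g_k^Td_k=E_k-G_kA_k$. If $A_k>0$, then $G_{k+1}>G_k$, and the DY formula gives
$$\beta_{k+1}=\frac{1+G_{k+1}^2}{A_k(G_{k+1}-G_k)},\qquad A_{k+1}=\frac{1+G_kG_{k+1}}{G_{k+1}-G_k},\qquad V_{k+1}=\beta_{k+1}V_k .$$
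By induction, $A_k>0$ for all $k$. For $k\ge1$,
$$\frac{V_{k+1}/A_{k+1}}{V_k/A_k}=\frac{1+G_{k+1}^2}{1+G_kG_{k+1}}\le\frac{G_{k+1}}{G_k}.$$
Thus $0<E_k/A_k=V_k/A_k+G_k\le CG_k$, and
$$t_{k+1}-t_k=(s_k-s_{k+1})\frac{E_k}{A_k}\le C\int_{s_{k+1}}^{s_k}G(s)\,ds .$$
Since $G$ is integrable on $(0,1)$, the sequence $t_k$ is bounded.

**(b)** Take $\varphi(s)=s-2\sqrt s$, $\nu=1$ and $x_0=(s_0,0)$ with $s_0$ large. Put $\zeta_k=s_k^{-1/2}=G_k+1$, and now write $w_k=d_k/\|g_k\|^2=(-A_k,E_k)$. The FR recurrence is
$$A_k=A_{k-1}-\frac{G_k}{1+G_k^2},\qquad E_k=E_{k-1}+\frac1{1+G_k^2},\qquad A_{-1}=E_{-1}=0 .$$
Since $G>-1$, we have $A_k\le E_k$.

As long as $s_k\ge4$, we have $A_k\ge E_k/2$, $E_k\ge(k+1)/2$ and $\alpha_k\le2J$. If this phase never ends, then $t_k\le2s_0$ and we are done. Otherwise let $k_0$ be its last index, and put $a=\frac12(4+2J)^{-1/2}<\frac14$. Then $s_{k_0}\le4+2J$, so $\zeta_{k_0}\ge2a$. Moreover $E_{k_0}\to\infty$ as $s_0\to\infty$. Choose $s_0$ so that $E_{k_0}\ge16/a^3$.

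We prove by induction that
$$Q_k:=A_k\zeta_k\ge aE_k\qquad(k\ge k_0).\tag{6.1}$$
This holds at $k_0$. If it holds up to $k$, then $\zeta_{k+1}\ge\zeta_k\ge2a$. Since $G(G+1)/(1+G^2)\le3/2$, the recurrence gives
$$Q_{k+1}-aE_{k+1}\ge Q_k-aE_k+A_k(\zeta_{k+1}-\zeta_k)-2 .$$
If $Q_k\ge E_k/2$, the right side is nonnegative.

Otherwise, $-g_k^Tw_k=E_k+A_k-Q_k\ge E_k/2$. Let $s'$ be the first coordinate after the first MM iteration, and put $\zeta'=(s')^{-1/2}\le\zeta_{k+1}$. Equation (4.1) reads
$$-g_k^Tw_k=\|w_k\|^2\,\frac{s_k-s'}{A_k}+\frac{Q_k}2\Big(\frac{\zeta'^2}{\zeta_k^2}-1\Big).$$
One of the two terms is at least $E_k/4$.

If it is the first, then $s_k-s'\ge A_k/(8E_k)$, because $\|w_k\|^2\le2E_k^2$. Convexity of $s^{-1/2}$ gives
$$A_k(\zeta'-\zeta_k)\ge\tfrac12A_k\zeta_k^3(s_k-s')\ge\frac{Q_k^2\zeta_k}{16E_k}\ge\frac{a^3E_k}8\ge2 .$$
If it is the second, then $\zeta'\ge\sqrt2\,\zeta_k$, and $A_k(\zeta'-\zeta_k)\ge(\sqrt2-1)aE_k\ge2$.

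This proves (6.1). Consequently
$$0\le t_{k+1}-t_k\le\frac{(s_k-s_{k+1})\zeta_k}a\le\frac1a\int_{s_{k+1}}^{s_k}s^{-1/2}ds\qquad(k\ge k_0),$$
and $t_k$ is bounded.

**(c)** Let $N_0=3$, $N_1=8$ and $N_{k+1}=3N_k-N_{k-1}$. The recurrence preserves the identity $N_k^2-3N_kN_{k-1}+N_{k-1}^2=1$. Hence $(N_{k+1}-N_k)(N_k-N_{k-1})=1+N_k^2$, and the vectors
$$w_k=\frac{(-1,N_{k+1})}{N_{k+1}-N_k}\qquad\text{satisfy}\qquad w_k=w_{k-1}+\frac{(N_k,1)}{1+N_k^2}.\tag{6.2}$$
Define $x_k=(s_k,t_k)$ by
$$s_0=\mathrm e^{-4},\qquad s_k=\mathrm e^{-N_k}\ \ (k\ge1),\qquad t_0=0,\qquad t_{k+1}=t_k+N_{k+1}(s_k-s_{k+1}).$$
Then $t_1<0.15$ and $t_k-t_1\le\sum_{j\ge1}N_{j+1}\mathrm e^{-N_j}<0.008$.

Let $l(s,t)=(53(s-s_0)+5t)/13$. We have $l(x_1)=-(s_0-s_1)<-0.017$, and so $l(x_k)<-0.01$ for all $k\ge1$. With the entropy and $\nu=\Lambda=1$, set
$$F=F_1+50\max\{l+0.01,\ 0\}^2 .$$
This criterion is convex, and
$$-g_0=(4,1)-\frac{(53,5)}{13}=\frac{(-1,8)}{13},\qquad-g_k=(N_k,1)\quad(k\ge1).$$
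Thus $w_0=-g_0/\|g_0\|^2$, and (6.2) is the FR recurrence.

Moreover, $x_{k+1}-x_k$ is a positive multiple of $w_k$, and $g_{k+1}^Tw_k=0$. Since $F$ is strictly convex along this line, $x_{k+1}$ is its unique minimizer there. The $x_k$ are therefore the FR iterates with exact line search, and $\|g_k\|\to\infty$. □

On the criterion in (c), FR with the original MM line search, and $m_p^j$ equal to a Lipschitz constant of $\nabla P$, converges from every starting point by Theorem 5.1(ii).

## Conclusion

The convergence theory of [2] requires the level set to stay away from the boundary. Under the corner condition, this requirement can be dropped for PRP+ with all three barriers, and for FR with the entropy, without changing the algorithm. It cannot be dropped for FR with power barriers or for DY. For FR with the entropy, the bound (4.4) on how fast an MM step approaches the boundary gives a guarantee that exact minimization lacks. Moving the pole extends the PRP and LS results to concave constraints and general potentials.

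We do not know whether Assumption 5.1 can be removed from Theorem 5.1, or whether untruncated PRP and LS converge with the original pole when the level set reaches the boundary. The Hestenes–Stiefel method, treated in [2] under strong convexity, is not covered here.
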